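# Policy Splitting in Constrained Reinforcement Learning via Connectedness

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof, from first principles, of the policy splitting theorem of Chen, Lam, Li and Meisami for discounted Markov decision processes with one budget constraint. The policies that maximize the Lagrangian at an optimal multiplier form a product of simplices. We show that a unique optimal policy is either a vertex of this set or a point whose removal disconnects it, in which case the set can only be an edge. The proof uses no linear programming and never constructs the two policies to be mixed. It also shows that they are the only deterministic maximizers.

**Keywords:** constrained Markov decision process, policy splitting, connectedness

## 1. Introduction

Reinforcement learning under a budget, as in online advertising, is commonly modeled by a Constrained Markov Decision Process (CMDP). A budget can force the optimal policy to randomize, whereas methods such as Q-learning return deterministic policies. Chen et al. (2020) bridge this gap with their splitting theorem (Theorem 2 there), on which their algorithm rests. It says that a unique optimal policy is either a deterministic maximizer of the Lagrangian at the optimal multiplier, or a mixture of two such maximizers that differ in one state.

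Two routes to results of this kind are known. The first passes to occupation measures, where the CMDP becomes a linear program (LP) whose extreme points involve little randomization (Altman (1999); see also Feinberg and Shwartz (1996) and Feinberg and Rothblum (2012)). Li et al. (2024) and Luo and Pappas (2026) study the related geometry of multi-objective problems. The proof of Chen et al. (2020) uses LP duality and basic feasible solutions, together with Bellman's optimality equation and a case analysis of the one-sided derivatives of the dual function. The second route, which is the closest to ours, works directly with the Lagrangian. Beutler and Ross (1985), for average rewards, mix two maximizers whose costs lie on opposite sides of the budget and apply the intermediate value theorem. Sennott (1991), for discounted costs, obtains such a mixture from two policies that differ in at most one state.

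In this paper, we delete the optimal policy from the set of all Lagrangian maximizers and look at what remains. If the deleted policy is randomized, uniqueness forces the remainder to be disconnected. A convex set that can be disconnected by deleting a point is one-dimensional. The number of policies in the mixture, the number of states in which they differ and the existence of the mixing weight all follow from this one fact. To our knowledge, this way of proving the theorem is new. The two lemmas leading to it rest on classical ideas, which we credit below and prove in full.

Section 2 fixes the model. Sections 3 and 4 contain the whole proof. Section 5 compares it with the earlier arguments and draws two consequences.

## 2. Problem Setting

Let $\mathcal S$ and $\mathcal A$ be finite sets of states and actions, with transition probabilities $p(s,a,s')$, expected rewards $r(s,a)$ and expected costs $c(s,a)$. As in the splitting theorem, the initial distribution satisfies $\rho(s)>0$ for all $s$. The discount factor satisfies $0\le\gamma<1$. (Chen et al. write $\gamma\in[0,1]$, but at $\gamma=1$ the series below need not converge and their LP is infeasible.)

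A stationary policy $\pi$ assigns a distribution $\pi(s,\cdot)$ on $\mathcal A$ to each state. These policies form a product of simplices $\Pi\subset\mathbb R^{\mathcal S\times\mathcal A}$, and mixtures are convex combinations in this space. The vertices of $\Pi$ form the finite set $\Pi_0$ of deterministic policies. With $s_0\sim\rho$, put

$$
\mathcal R(\pi)=\mathbb E_\pi\sum_{k\ge0}\gamma^k r(s_k,a_k),\qquad
\mathcal C(\pi)=\mathbb E_\pi\sum_{k\ge0}\gamma^k c(s_k,a_k).
$$

The function $\mathcal C$ is continuous on $\Pi$, being a uniformly convergent series of polynomials in the entries of $\pi$. The CMDP with budget $B$ is

$$
\max_{\pi\in\Pi}\ \mathcal R(\pi)\quad\text{s.t.}\quad\mathcal C(\pi)\le B. \tag{1}
$$

We call a policy *feasible* or *optimal* only in reference to (1). The Lagrangian and the dual function are

$$
\mathcal L_\lambda(\pi)=\mathcal R(\pi)-\lambda\big(\mathcal C(\pi)-B\big),\qquad
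\mathcal D(\lambda)=\max_{\pi\in\Pi_0}\mathcal L_\lambda(\pi). \tag{2}
$$

## 3. Maximizers of the Lagrangian

We first show that the maximizers of $\mathcal L_\lambda$ form a product of simplices. This is standard (Puterman (1994)). The proof is the policy improvement step of Howard (1960), written with the performance difference identity of Kakade and Langford (2002).

**Lemma 1** *Fix $\lambda\ge 0$. Then $\mathcal L_\lambda(\pi)\le\mathcal D(\lambda)$ for all $\pi\in\Pi$. Moreover, there are nonempty sets $\mathcal A_s\subseteq\mathcal A$ such that equality holds exactly when $\pi(s,\cdot)$ is supported on $\mathcal A_s$ for every $s$.*

**Proof** Let $\sigma\in\Pi_0$ attain $\mathcal D(\lambda)$, and let $v(s)$ be its expected discounted total of $r-\lambda c$ starting from $s$. Define

$$
g(s,a)=r(s,a)-\lambda c(s,a)+\gamma\sum_{s'}p(s,a,s')v(s')-v(s).
$$

Conditioning on the first step gives $g(s,\sigma(s))=0$. Under any $\pi\in\Pi$ the terms in $v$ telescope in expectation, so

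$$
\mathbb E_\pi\sum_{k\ge0}\gamma^k g(s_k,a_k)
=\mathcal R(\pi)-\lambda\mathcal C(\pi)-\sum_s\rho(s)v(s)
=\mathcal L_\lambda(\pi)-\mathcal D(\lambda). \tag{3}
$$

If some $g(s,a)$ were positive, changing $\sigma(s)$ to $a$ would give a deterministic policy for which (3) is at least $\rho(s)g(s,a)>0$, contradicting (2). Hence $g\le0$, which proves the inequality. Let $\mathcal A_s=\{a:g(s,a)=0\}$. If $\pi$ uses only these actions, then (3) vanishes. Otherwise its term $k=0$ already has negative expectation, since $\rho>0$. ■

If some policy $\pi$ is feasible, Lemma 1 gives

$$
\mathcal R(\pi)\le\mathcal L_\lambda(\pi)\le\mathcal D(\lambda)\qquad\text{for all }\lambda\ge0. \tag{4}
$$

Then $\mathcal D$, a maximum of finitely many affine functions, is bounded below on $[0,\infty)$ and so attains its minimum there.

## 4. Connectedness and Policy Splitting

Assume that (1) is feasible, let $\lambda^\star$ be any minimizer of $\mathcal D$ on $[0,\infty)$, and set

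$$
F=\{\pi\in\Pi:\mathcal L_{\lambda^\star}(\pi)=\mathcal D(\lambda^\star)\},\qquad F_0=F\cap\Pi_0 .
$$

By Lemma 1, $F$ is a product of simplices with vertex set $F_0$. In particular, it is convex and has dimension $\sum_s(|\mathcal A_s|-1)$.

Call a set *connected* if any two of its points are joined by a continuous path inside it. The next lemma uses the intermediate value idea of Beutler and Ross (1985) and the usual sufficient condition for Lagrange multipliers (Everett (1963)). We state it for an arbitrary connected set so that we can apply it in the contrapositive.

**Lemma 2** *Every connected set $K$ with $F_0\subseteq K\subseteq F$ contains an optimal policy.*

**Proof** Since $\Pi_0$ is finite, all maximizers in (2) lie in $F_0$ when $\lambda$ is near $\lambda^\star$. For such $\lambda$,

$$
\mathcal D(\lambda)=\mathcal D(\lambda^\star)+\max_{\sigma\in F_0}\,(\lambda-\lambda^\star)\big(B-\mathcal C(\sigma)\big). \tag{5}
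$$

Some policy in $K$ has cost at most $B$, or else raising $\lambda$ would decrease $\mathcal D$. If $\lambda^\star>0$, some policy in $K$ has cost at least $B$, or else lowering $\lambda$ would decrease $\mathcal D$, and connectedness then gives one with cost exactly $B$. Whether or not $\lambda^\star=0$, we have found a feasible $\pi\in K$ with $\mathcal R(\pi)=\mathcal L_{\lambda^\star}(\pi)=\mathcal D(\lambda^\star)$. By (4), it is optimal. ■

We can now prove Theorem 2 of Chen et al. (2020).

**Theorem 1** *Suppose that $\rho(s)>0$ for all $s$ and that (1) has a unique optimal policy $\pi^\star$. For every minimizer $\lambda^\star$ of $\mathcal D$ on $[0,\infty)$, one of the following holds.*

*(a) The policy $\pi^\star$ is deterministic and attains the maximum in (2) at $\lambda^\star$.*

*(b) Exactly two deterministic policies $\pi_1,\pi_2$ attain that maximum. They differ in exactly one state, and $\pi^\star=(1-t)\pi_1+t\pi_2$ for some $0<t<1$.*

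**Proof** Suppose that (a) fails, that is, $\pi^\star\notin F_0$. Then $K=F\setminus\{\pi^\star\}$ contains $F_0$ but no optimal policy. By Lemma 2, there are $x,y\in K$ that no path in $K$ joins.

The segment $[x,y]$ lies in $F$, so $\pi^\star$ must lie strictly between $x$ and $y$. If some $z\in F$ were off the line through $x$ and $y$, the path $[x,z]\cup[z,y]$ would join them in $F$ and avoid $\pi^\star$. Hence $F$ is one-dimensional:

$$
\sum_s\big(|\mathcal A_s|-1\big)=1 .
$$

Thus one set $\mathcal A_s$ has two elements and all the others have one. In other words, $F$ is the segment between two deterministic policies that differ in one state. Since $\pi^\star$ lies strictly between two points of this segment, (b) holds. ■

Theorem 1 has the hypotheses of the original statement. It needs no strictly feasible policy, and $\lambda^\star$ may be zero or non-unique. Its conclusion is slightly stronger, since the original does not assert that $\pi_1$ and $\pi_2$ are the only deterministic maximizers.

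## 5. Discussion and Consequences

**Comparison of Proofs.** Apart from elementary facts about finitely many affine functions, the proof uses one telescoping sum, the intermediate value theorem and a detour around a point. It compares with the earlier arguments as follows.

1. The LP route needs the correspondence between policies and occupation measures, strong duality, and the bound on the support of a basic feasible solution. None of these is used here. Nor do we need the existence theorem for Bellman's optimality equation or the case analysis of dual derivatives in Chen et al. (2020).
2. The direct Lagrangian route, even when shortened for finite models, needs the facts behind both of our lemmas and then builds the optimal policy. It chooses two maximizers on opposite sides of the budget, links them by a chain of one-state changes, locates a link at which the cost crosses $B$, and mixes along that link. Theorem 1 replaces this construction by the observation that $F$ is one-dimensional. The saving is smaller than against the LP route, but it comes with a complete description of the maximizers, which the construction does not give.

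The replacement depends on the uniqueness hypothesis of the theorem. We do not claim to simplify the classical existence results for several constraints or infinite state spaces.

**Dropping Uniqueness.** Lemma 2 does not assume uniqueness. A different choice of $K$, which amounts to the classical chain argument, recovers the two results that Chen et al. (2020) take as inputs to the splitting theorem (their Theorem 1 and Proposition 1).

**Corollary 1** *If (1) is feasible, then its value is $\min_{\lambda\ge0}\mathcal D(\lambda)$, and some optimal policy is deterministic except possibly in one state, where it uses two actions.*

**Proof** Let $K$ be the union of the vertices and edges of $F$. It is connected, because any vertex can be changed into any other one state at a time. The proof of Lemma 2 gives an optimal policy in $K$ with reward $\mathcal D(\lambda^\star)$. ■

**Recovery from a Grid.** Algorithm 1 of Chen et al. (2020) works on a finite grid of multipliers $\lambda_j\ge0$. Suppose that it has found policies $\sigma_j\in\Pi_0$ attaining $\mathcal D(\lambda_j)$, together with estimates $\hat{\mathcal D}_j$ of $\mathcal D(\lambda_j)$ and $\hat{\mathcal C}_j$ of $\mathcal C(\sigma_j)$. It selects the $\sigma_j$ with least $\hat{\mathcal D}_j$ among those with $\hat{\mathcal C}_j\le B$. It then does the same among those with $\hat{\mathcal C}_j\ge B$ that differ from the first selection. We skip a selection that has no candidates.

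**Corollary 2** *In the setting of Theorem 1, let $\lambda^\star>0$, and fix a grid with points sufficiently close to $\lambda^\star$ on both sides. If $\pi^\star$ is deterministic, assume that it is not tied for the maximum in (2) at any grid point. If the estimates are accurate enough, then $\pi^\star$ is a convex combination of the selected policies.*

**Proof** The proof of Lemma 2 with $K=F$ shows that $\pi^\star$ is the only point of $F$ with cost $B$.

In case (b), (5) and the minimality of $\lambda^\star$ let us label the two policies so that $\mathcal C(\pi_1)<B<\mathcal C(\pi_2)$. Then $\pi_1$ is the only maximizer just to the right of $\lambda^\star$, and $\pi_2$ is the only one just to the left. By convexity, $\mathcal D$ increases strictly away from $\lambda^\star$, and its subgradient $B-\mathcal C(\sigma_j)$ at $\lambda_j$ is positive for $\lambda_j>\lambda^\star$ and negative for $\lambda_j<\lambda^\star$. A grid point equal to $\lambda^\star$ carries $\pi_1$ or $\pi_2$. With accurate estimates, each selection therefore falls on $\lambda^\star$ or on the nearest grid point on its own side, and the output is $\pi_1,\pi_2$.

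In case (a), $\pi^\star$ is a vertex, so $F\setminus\{\pi^\star\}$ is convex and $\mathcal C-B$ has a single sign on it. By (5), $\mathcal D$ is constant on an interval on one side of $\lambda^\star$, so some grid point minimizes $\mathcal D$. Since $\mathcal L_\lambda(\pi^\star)=\mathcal D(\lambda^\star)$ for all $\lambda$ and there are no ties, $\sigma_j=\pi^\star$ at every such point. With accurate estimates, these points have smaller $\hat{\mathcal D}_j$ than all others. Each passes at least one of the two cost tests, so $\pi^\star$ is selected. ■

Theorem 3 of Chen et al. (2020) combines this selection step with known convergence results for Q-learning and TD-learning, to which we add nothing. The proviso on ties does not appear there, but Corollary 2 fails without it. Take one state, $\gamma=0$, $B=1$, and three actions with $(r,c)=(0,0),(2,1),(3,2)$. Then $\pi^\star$ is the second action and $\mathcal D(\lambda)=\max\{\lambda,2,3-\lambda\}$. On a grid from $0$ to $2$, choose the first action at $\lambda=2$. If $\mathcal D(2)$ and the cost of $\pi^\star$ are slightly underestimated and all other estimates are exact, the first and third actions are selected.

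## 6. Conclusion

Every connected set of Lagrangian maximizers that contains the deterministic ones also contains an optimal policy. A unique optimal policy must therefore be a deterministic maximizer or disconnect the set of maximizers. These are the two alternatives of the splitting theorem.

## References

Eitan Altman. *Constrained Markov Decision Processes*. Chapman & Hall/CRC, 1999.

Frederick J. Beutler and Keith W. Ross. Optimal policies for controlled Markov chains with a constraint. *Journal of Mathematical Analysis and Applications*, 112:236–252, 1985.

Haoxian Chen, Henry Lam, Fengpei Li, and Amirhossein Meisami. Constrained reinforcement learning via policy splitting. In *Asian Conference on Machine Learning*, PMLR 129, pages 209–224, 2020.

Hugh Everett III. Generalized Lagrange multiplier method for solving problems of optimum allocation of resources. *Operations Research*, 11(3):399–417, 1963.

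Eugene A. Feinberg and Uriel G. Rothblum. Splitting randomized stationary policies in total-reward Markov decision processes. *Mathematics of Operations Research*, 37(1):129–153, 2012.

Eugene A. Feinberg and Adam Shwartz. Constrained discounted dynamic programming. *Mathematics of Operations Research*, 21(4):922–945, 1996.

Ronald A. Howard. *Dynamic Programming and Markov Processes*. MIT Press, 1960.

Sham Kakade and John Langford. Approximately optimal approximate reinforcement learning. In *International Conference on Machine Learning*, pages 267–274, 2002.

Yining Li, Peizhong Ju, and Ness Shroff. How to find the exact Pareto front for multi-objective MDPs? *arXiv preprint arXiv:2410.15557*, 2024.

Jiping Luo and Nikolaos Pappas. Computing the exact Pareto front in average-cost multi-objective Markov decision processes. *arXiv preprint arXiv:2604.02196*, 2026.

Martin L. Puterman. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.

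Linn I. Sennott. Constrained discounted Markov decision chains. *Probability in the Engineering and Informational Sciences*, 5(4):463–475, 1991.
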